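# Equilibrium Selection by Reinforcement Learners: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the equilibrium selection theorem in Possnig's *Deep Learning to Collude*: learners with slightly biased critics converge near a stable equilibrium with positive probability, and almost surely do not settle near an unstable one. The proof uses linear algebra and elementary martingale theory. For the unstable case we continue the algorithm twice from the same history and show that the two continuations cannot both stay, except with probability bounded away from one. No invariant manifold or continuous-time approximation is needed. The argument covers $C^1$ dynamics, non-hyperbolic equilibria, all Robbins-Monro stepsizes and shocks with two moments. The original statement omits conditions on exploration and estimation error, and we show by example that it is false without them. We state such conditions and prove all of its conclusions.

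**JEL classification.** C62, C73, D83.
**Keywords.** Reinforcement Learning, Stochastic Approximation, Equilibrium Selection, Coupling.

## 1. Introduction

Whether reinforcement learning (RL) algorithms learn to collude depends on which equilibria of a repeated game they can converge to. Possnig 2022, cited below as [P], answers this with a stability criterion. Its main theorem consists of [P, Propositions 2 and 3] and their game-theoretic form, [P, Corollary 1]. When the bias of the critic is small, play converges with positive probability to a point near a given asymptotically stable equilibrium. It settles near a linearly unstable equilibrium with probability zero.

The proof in [P] combines the limit set theorem of Benaïm, Hofbauer, and Sorin 2005, the attractor theorem of Faure and Roth 2010, the non-convergence theorem of Benaïm and Faure 2012, and a Hartman-Grobman argument that is uniform in the bias. We use none of these.

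(1) We prove the unstable half by summing a single inequality for the difference of two continuations of the algorithm. This includes non-hyperbolic equilibria, which the statement in [P] allows but its proof does not treat.

(2) We prove the stable half by a contraction estimate. When errors vanish almost surely, the condition we use is necessary as well as sufficient.

(3) We show that both halves are false under the literal definitions of [P]. The theorem proved here therefore has the conclusions of [P], under its hypotheses completed as in section 2.3.

### Relation to the Literature

The difficult half of the theorem is a result on the avoidance of unstable points. The classical proofs are due to Pemantle 1990, Brandière and Duflo 1996 and Benaïm 1999. At a saddle, they construct an invariant manifold and follow the distance of the process from it, which takes more than one derivative. Raimond and Tarrès 2023 correct and extend this work. Their Theorem 2.2.4 asks for less excitation than we do, but at a saddle it needs a Hölder derivative and more than two moments.

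The closest result is that of Benaïm and Faure 2012, who need only a $C^1$ invariant manifold. They combine an expanding distance function with the limit set theorem. They verify their conditions for stepsizes $1/n$, more than two moments, and a nondegenerate covariance that is a continuous function of the state. More recently, Qiu, Ma, Milzarek, and Zhang 2026 dispense with excitation through a pathwise Lyapunov-Perron construction. They require an initial density and invertible update maps, which the learners of [P] need not have.

Several of our ingredients are borrowed. Comparing the expanding and remaining parts of the difference of two orbits is the cone argument of hyperbolic dynamics (Katok and Hasselblatt 1995, section 6.2). Turning the expanding part into a discounted martingale series follows Brandière and Duflo 1996; see also Lai and Wei 1983. Our Lemma 2 is an inequality of Marcinkiewicz-Zygmund type (compare Gundy 1967). Finishing with a zero-one law is standard since Pemantle 1990, and comparisons of two processes appear for one-dimensional urns in Hill, Lane, and Sudderth 1980. The stable half is a direct version of the usual trapping argument (Benaïm 1999, Theorem 7.3). To our knowledge, what is new is the use of two conditionally independent continuations in place of the manifold, together with the choice of branching times in Lemma 1.

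Section 2 describes the learners and section 3 states the limiting results. Section 4 introduces the game, section 5 gives the counterexamples, and section 6 states the selection theorem. Section 7 concludes. Complete proofs are in Appendix A.

## 2. Modelling Reinforcement Learning

### 2.1. Mathematical Preliminaries

Let $E\subset\mathbb R^d$ be the compact set of policy profiles. We write $\mathcal B^1_\gamma$ for the set of $C^1$ maps $g:E\to\mathbb R^d$ with $\sup|g|+\sup\|Dg\|\le\gamma$. Apart from the contraction principle, the proofs rest on three textbook facts.

- **(F1)** If the eigenvalues of a linear map $A$ have real parts in $(a,b)$, then $a|v|^2\le\langle v,Av\rangle\le b|v|^2$ for some inner product (Hirsch and Smale 1974, chapter 7). Expanding $|v+\alpha Av|^2$ then gives $\|I+\alpha A\|\le1+b'\alpha$ for any $b'>b$ and all small $\alpha>0$.
- **(F2)** An $L^2$-bounded martingale $S_n$ in $\mathbb R^d$ converges almost surely and in $L^2$, and $P[\sup_n|S_n|>t]\le t^{-2}\sup_n\mathbb E|S_n|^2$.
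- **(F3)** If $G\in\sigma(\bigcup_n\mathcal F_n)$ for a filtration $(\mathcal F_n)$, then $P[G\mid\mathcal F_n]\to\mathbf 1_G$ in $L^1$.

### 2.2. The Class of Learners

Let $F$ be the possibly multivalued map that the agents try to follow. As in [P], we study a rest point $x^*$ of $F$ with an open neighborhood $O\subset E$ on which $F$ is single valued and $C^1$.

**Definition 1.** *A learner with bias $g\in\mathcal B^1_\gamma$ is a process $x_n\in E$, adapted to a filtration $(\mathcal F_n)$, such that from some fixed period on*

$$x_{n+1}=x_n+\alpha_n\big[F(x_n)+g(x_n)+\delta_n+M_{n+1}\big]\qquad\text{whenever }x_n\in O. \tag{1}$$

*The stepsizes $\alpha_n>0$ are deterministic, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. The shocks are adapted and satisfy*

$$\mathbb E[M_{n+1}\mid\mathcal F_n]=0,\qquad\mathbb E[|M_{n+1}|^2\mid\mathcal F_n]\le\sigma^2.$$

*We set $\delta_n=0$ when (1) is not in force.*

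Every algorithm of [P, Definition 3] has this form, with $\delta_n$ the estimation error of [P, Definition 2(ii)]. Updates outside $O$ are unrestricted.

### 2.3. Errors and Exploration

The definitions in [P] ask only that errors vanish in probability and that each shock have a positive definite covariance. Section 5 shows that this is not enough. At stable points we use the following notion.

**Definition 2.** *An open set $V$ is accessible if for every $\eta>0$ there are infinitely many $N$ such that, with positive probability,*

$$x_N\in V\quad\text{and}\quad P\Big[\sup_{n\ge N}|\delta_n|\le\eta\ \Big|\ \mathcal F_N\Big]\ge\tfrac12.$$

At unstable points we use the following assumption.

**Assumption 1.**

*(i) There is $c>0$ such that, from some fixed period on, $\mathbb E[\,|\langle v,M_{n+1}\rangle|\mid\mathcal F_n]\ge c$ on $\{x_n\in O\}$ for every unit vector $v$.*

*(ii) Either $\sum|\delta_n|^2<\infty$ almost surely, or $\delta_n/\sqrt{\alpha_n}\to0$ almost surely, or $\delta_n/\sqrt{\alpha_n}\to0$ in $L^1$.*

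**Remark 1.** These conditions correspond to properties that the proof in [P] takes for granted. Its Lemma 3 treats $x_{n+1}$ as having full conditional support in $E$, and the algorithms in Faure and Roth 2010 have errors bounded by a deterministic null sequence. Together these make every nonempty open subset of $E$ accessible.

Assumption 1(i) is the nonvanishing noise invoked in the sketch of [P, Proposition 3]. It holds if the conditional covariances are at least $\omega I$ for a fixed $\omega>0$ and some conditional moment of order $q>2$ is bounded, as in Benaïm and Faure 2012. Indeed, for $X=\langle v,M_{n+1}\rangle$, Hölder's inequality gives, conditionally on $\mathcal F_n$,

$$\omega\le\mathbb EX^2\le(\mathbb E|X|)^{\frac{q-2}{q-1}}(\mathbb E|X|^q)^{\frac1{q-1}}.$$

The Robbins-Monro algorithms in that paper have $\delta_n=0$, so they satisfy (ii) as well.

## 3. Limiting Behavior

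Let $L_g$ be the set of limit points of $(x_n)$. The rest point $x^*$ is *asymptotically stable* if all eigenvalues of $DF(x^*)$ have negative real part. It is *linearly unstable* if at least one has positive real part.

**Proposition 1.** *Let $x^*$ be asymptotically stable. There are $\gamma_0,C>0$ and an open neighborhood $V$ of $x^*$, depending only on $F$ near $x^*$, such that for all $\gamma\le\gamma_0$ and $g\in\mathcal B^1_\gamma$:*

*(1) $F+g$ has a zero $x^g\in V$ with $|x^g-x^*|\le C\gamma$.*

*(2) If $\delta_n\to0$ almost surely, then $P[L_g=\{x^g\}]>0$ if and only if $V$ is accessible.*

**Proof Sketch of Proposition 1**

In a suitable norm, $x\mapsto x+\alpha(F+g)(x)$ is a contraction near $x^*$, and $x^g$ is its fixed point. Adding the sum of all future shocks to $x_n$ removes the noise from (1). That sum is small at late periods, so the contraction traps the process. The full proof is in A.1.

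**Proposition 2.** *Let $x^*$ be linearly unstable. There are $\gamma_0>0$ and an open neighborhood $U$ of $x^*$, depending only on $F$ near $x^*$ and on $c$ and $\sigma$, such that every learner with bias $g\in\mathcal B^1_{\gamma_0}$ satisfying Assumption 1 has*

$$P[L_g\subset U]=0.$$

**Proof Sketch of Proposition 2**

Continue the algorithm twice, independently, from period $N$. The difference of the two continuations starts at zero wherever $x_N$ lies, so there is no need to locate $x_N$ relative to a stable manifold. If both continuations stay in $U$, a discounted sum of their shocks in the expanding direction must lie below a small error term. This sum is centered and nondegenerate, so it exceeds the error with probability bounded away from zero. The conditional probability of staying is thus bounded away from one, and (F3) finishes the argument. The full proof is in A.2 and A.3.

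**Remark 2.** The proof never uses $F(x^*)=0$. It therefore also applies with $F+g$ in place of $F$ and zero bias, provided $D(F+g)(x^*)$ has an eigenvalue with positive real part. If $U$ may depend on $g$, as in the statement of [P], then $\gamma_0$ can be chosen independently of $c$ and $\sigma$.

## 4. The Game Application

In the game of [P], finitely many agents choose actions from compact intervals. A state in a finite set $S$ follows a Markov chain controlled by these actions. A profile $x\in E$ assigns an action to each agent in each state. With continuous stage payoffs $u^i$ and discount factor $\beta\in(0,1)$, agent $i$ receives

$$W^i(x,s)=\mathbb E\Big[\sum_{t\ge0}\beta^tu^i(x(s_t),s_t)\ \Big|\ s_0=s\Big].$$

The largest gain from a stationary deviation is

$$\operatorname{gain}(x)=\max_{i,s}\ \sup_y\big[W^i(y,x^{-i},s)-W^i(x,s)\big].$$

A profile is an *$\varepsilon$-equilibrium* if its gain is at most $\varepsilon$, and an *equilibrium* if its gain is zero. Actor-critic Q-learners follow $F_B(x)=\bar B_S(x)-x$, where $\bar B_S$ stacks the stationary best responses. By [P, Assumption 1], equilibria are interior and $F_B$ is single valued near them. As there, we take it to be $C^1$ near them.

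## 5. Example: A Coordination Game

Take two agents, one state, and actions in $[-2,2]$, a translate of the interval $[0,4]$ allowed in [P]. Let

$$u^i(x)=-\big(x^i-B(x^{-i})\big)^2,\qquad B(y)=\sin(\pi y/2).$$

The equilibria $\pm(1,1)$ are asymptotically stable, since $DF_B=-I$ there. The equilibrium $(0,0)$ is linearly unstable, with eigenvalue $\pi/2-1$. With $\alpha_n=1/(n+1)$, zero bias and estimated best responses $B_n$, the update is

$$x^i_{n+1}=(1-\alpha_n)x^i_n+\alpha_n\big[B_n(x_n^{-i})+M^i_{n+1}\big].$$

The agents draw their shocks independently. Each learner below stays in $E$ and satisfies [P, Definitions 2 and 3], yet contradicts [P, Corollary 1] as printed.

**(1) No access.** Let $B_n=B$ and $x_0=(1,1)$, with shocks $\pm1/5$ of equal probability. On $[1/2,3/2]$ we have $0.7<B\le1$, so play never leaves $[1/2,3/2]^2$. The stable equilibrium $(-1,-1)$ is never approached.

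**(2) Errors that vanish only in probability.** Modify (1) by setting $B_n\equiv0$ on the block $2^j\le n<2^{j+1}$ with probability $1/j$, independently over $j\ge1$. Almost surely this happens infinitely often. Across such a block, $|2x^i_{2^{j+1}}-x^i_{2^j}|\le1/5$. Any limit of $x_n$ therefore lies in $[-1/5,1/5]^2$, far from both stable equilibria.

**(3) Rare shocks.** Let $B_n=B$ and $x_0=0$. When $x_n=0$, let $M^i_{n+1}=\pm1/\alpha_n$ with probability $\alpha_n^2/4$ each, and $0$ otherwise. When $x_n\ne0$, use shocks $\pm1$ of equal probability. The covariance is always $I/2$ or $I$. Still, play stays at the unstable equilibrium forever with probability $\prod_n(1-\alpha_n^2/2)^2>0$. Here Assumption 1(ii) holds and 1(i) fails.

**(4) Slowly vanishing errors.** Fix $\lambda\in(0,1/2)$. Let $x_0=0$ and $B_n(y)=B(y)\mathbf 1\{|y|>\alpha_n^\lambda\}$, with shocks $\pm\tau$ of equal probability. The error is uniformly $O(\alpha_n^\lambda)$. Until some $|x_n^i|$ exceeds $\alpha_n^\lambda$, the profile is the sample mean of the shocks. By Hoeffding's inequality, this threshold is ever exceeded with probability at most

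$$4\sum_{n\ge1}\exp\big(-n\alpha_n^{2\lambda}/(2\tau^2)\big),$$

which is less than one for small $\tau$. So $x_n\to0$ with positive probability. Here Assumption 1(i) holds, which shows that the exponent $1/2$ in 1(ii) cannot be lowered.

## 6. Equilibrium Selection

**Corollary 1.** *Let $F=F_B$ and let $x^*$ be an equilibrium.*

*Suppose $x^*$ is asymptotically stable. Then for all small $\gamma$ there is $\bar\varepsilon(\gamma)>0$, and for each $g\in\mathcal B^1_\gamma$ a profile $x^g$, such that:*

*(1) $x^g$ is an $\varepsilon$-equilibrium for all $\varepsilon\ge\bar\varepsilon(\gamma)$. If transition probabilities are continuous in actions, then $\bar\varepsilon(\gamma)\to0$ as $\gamma\to0$.*

*(2) $\sup_{g\in\mathcal B^1_\gamma}|x^g-x^*|\le C\gamma$.*

*(3) $P[L_g=\{x^g\}]>0$, provided $\delta_n\to0$ almost surely and the set $V$ of Proposition 1 is accessible.*

*Suppose $x^*$ is linearly unstable and Assumption 1 holds. Then there is an open neighborhood $U$ of $x^*$ such that $P[L_g\subset U]=0$ for all small $\gamma$ and all $g\in\mathcal B^1_\gamma$.*

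### 6.1. Discussion

The route in [P] first finds a rest point of the biased dynamics and excludes convergence to it. It must then exclude all other invariant sets nearby, uniformly in the bias. Our argument shows directly that play cannot remain in $U$. It uses only that $F+g$ differs from a linear map by a map with a small Lipschitz constant. The bias thus needs no separate treatment, and it does not matter whether $U$ contains one rest point, none or a continuum.

Example (4) also has an economic reading. A critic that is consistent but converges slowly can sustain an unstable equilibrium. Stability selects among equilibria when estimation error is small relative to exploration, and this has to be checked for each critic. We make no claim about the rate of the particular estimator in [P, Appendix B].

## 7. Conclusion

Once the conditions on errors and exploration are made explicit, both halves of the selection theorem follow from one-step inequalities for the algorithm itself. Near a stable equilibrium the update is a contraction. Near an unstable one it separates two continuations of the same history.

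## Appendix A. Proofs

Throughout, $A=DF(x^*)$ and $f=F+g$. Changing the inner product only multiplies $\gamma$, $\sigma$ and $c$ by constants, so we may choose one suited to $A$.

### A.1. Proof of Proposition 1

By (F1), choose an inner product and $\mu>0$ with $\|I+\alpha A\|\le1-2\mu\alpha$ for all small $\alpha>0$. Choose $r>0$ such that the closed ball $Q$ of radius $6r$ about $x^*$ lies in $O$ and $\|DF-A\|\le\mu/2$ on $Q$. Let $V$ be the open ball of radius $2r$ about $x^*$, and let $\gamma\le\gamma_0=\min\{\mu/2,\mu r\}$.

On $Q$ we have $\|Df-A\|\le\mu$. So $f$ is Lipschitz on $Q$ with constant $L=\|A\|+\mu$, and $T_\alpha=\mathrm{id}+\alpha f$ is Lipschitz on $Q$ with constant $1-\mu\alpha$ for small $\alpha$. Since $|T_\alpha(x^*)-x^*|\le\alpha\gamma$, the contraction $T_\alpha$ maps the closed ball of radius $\gamma/\mu\le r$ about $x^*$ into itself. Its fixed point $x^g$ is a zero of $f$. This proves point (1).

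Suppose $V$ is accessible, and set $\eta=\mu r/(L+1)\le r$. By (F2), the tails $w_n=\sum_{k\ge n}\alpha_kM_{k+1}$ tend to zero almost surely, and for large $N$

$$P\Big[\sup_{n\ge N}|w_n|>\eta\ \Big|\ \mathcal F_N\Big]\le\frac{4\sigma^2}{\eta^2}\sum_{k\ge N}\alpha_k^2\le\frac14.$$

Hence there are arbitrarily large $N$ for which the event

$$\{x_N\in V,\ \text{and }|w_n|\le\eta,\ |\delta_n|\le\eta\text{ for all }n\ge N\}$$

has positive probability. On this event put $d_n=|x_n+w_n-x^g|$, so that $d_N\le4r$. If $d_n\le4r$, then $x_n$ and $x_n+w_n$ lie in $Q$, and recursion (1) gives

$$x_{n+1}+w_{n+1}=T_{\alpha_n}(x_n+w_n)+\alpha_n\big[f(x_n)-f(x_n+w_n)+\delta_n\big].$$

Therefore

$$d_{n+1}\le(1-\mu\alpha_n)d_n+\alpha_n\big(L|w_n|+|\delta_n|\big)\le4r.$$

By induction this holds for all $n\ge N$. For any $t>0$ we eventually have $L|w_n|+|\delta_n|\le\mu t$, and then $d_{n+1}-t\le(1-\mu\alpha_n)(d_n-t)$. As $\sum\alpha_n=\infty$, it follows that $\limsup d_n\le t$. Thus $x_n\to x^g$ almost surely on the event.

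Conversely, suppose $P[x_n\to x^g]>0$. Then $\liminf_NP[x_N\in V]>0$. Since $\delta_n\to0$ almost surely, the conditional probability in Definition 2 tends to one in $L^1$ for each $\eta>0$. So $V$ is accessible. ■

### A.2. Two Lemmas

Given a period $N$, define for $n\ge N$

$$b_n=\prod_{k=N}^{n-1}(1+\alpha_k)^{-1},\qquad a_n=\alpha_nb_{n+1}=b_n-b_{n+1}.$$

Since $b_n\downarrow0$, we have $\sum_{k\ge n}a_k=b_n$. In particular the $a_n$ sum to $b_N=1$. Put

$$\rho_N^2=\sum_{n\ge N}a_n^2,\qquad R_N^2=\sum_{n\ge N}a_n\alpha_n.$$

**Lemma 1.** *The set $\mathcal N=\{N:R_N\le2\rho_N\}$ is infinite.*

*Proof.* We have $0<R_N^2\le\sup_{n\ge N}\alpha_n\to0$. So infinitely many $N$ satisfy $R_n\le R_N$ and $\alpha_n\le1$ for all $n\ge N$. Fix one. The definitions give

$$\sum_{k\ge n}a_k\alpha_k=b_nR_n^2,\qquad a_k^2=a_k\alpha_k\Big(1-\sum_{n=N}^ka_n\Big).$$

Summing the second identity over $k$ and using the first,

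$$\rho_N^2=R_N^2-\sum_{n\ge N}a_nb_nR_n^2\ \ge\ R_N^2\Big(1-\sum_{n\ge N}a_nb_n\Big).$$

Finally, $b_n^2-b_{n+1}^2=a_n(b_n+b_{n+1})\ge\frac32a_nb_n$. Hence $\sum a_nb_n\le\frac23$ and $\rho_N^2\ge R_N^2/3$. □

**Lemma 2.** *For $c_0,\sigma_0>0$ there is $\theta>0$ with the following property. Let $\zeta_n$ be real martingale differences with $\mathbb E|\zeta_n|\ge c_0$ and $\mathbb E\zeta_n^2\le\sigma_0^2$. Let $a_n$ be real numbers with $\rho^2=\sum a_n^2<\infty$. Then $Z=\sum a_n\zeta_{n+1}$ satisfies $\mathbb E\max\{Z,0\}\ge\theta\rho$.*

*Proof.* Scale so that $\rho=1$, and let $Z_n=\sum_{k<n}a_k\zeta_{k+1}$. Put $K=2\sigma_0^2/c_0$ and $J=\{\sup_n|Z_n|\le K\}$. By (F2), $P[J^c]\le\sigma_0^2/K^2$. Cauchy-Schwarz gives $\mathbb E[|\zeta_n|\mathbf 1_{J^c}]\le c_0/2$, and so

$$\mathbb E[\zeta_n^2\mathbf 1_J]\ge\big(\mathbb E[|\zeta_n|\mathbf 1_J]\big)^2\ge c_0^2/4.$$

The function $\varphi(t)=\sqrt{1+t^2}-1\le|t|$ is convex with bounded derivative, and $\varphi''\ge m=(1+K^2)^{-3/2}$ on $[-K,K]$. Thus

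$$\varphi(Z_{n+1})-\varphi(Z_n)\ge\varphi'(Z_n)a_n\zeta_{n+1}+\tfrac m2a_n^2\zeta_{n+1}^2\mathbf 1_J.$$

The first term on the right has mean zero. Taking expectations and summing yields $\mathbb E|Z|\ge mc_0^2/8$. Since $\mathbb EZ=0$, we may take $\theta=mc_0^2/16$. □

### A.3. Proof of Proposition 2

Split $\mathbb R^d=H^+\oplus H^-$ into the $A$-invariant subspaces belonging to eigenvalues with positive and nonpositive real part. Write $v=v^++v^-$ accordingly. By assumption $H^+\ne\{0\}$.

Multiplying all stepsizes by a small constant, and dividing $F,g,\delta_n,M_n$ by it, leaves the process unchanged. We may therefore assume that the real parts on $H^+$ exceed $2$. Applying (F1) to each subspace gives an inner product with $H^+\perp H^-$ and

$$\langle v,Av\rangle\ge2|v|^2\ \text{ on }H^+,\qquad|v+\alpha Av|\le(1+\alpha/2)|v|\ \text{ on }H^-\text{ for small }\alpha>0. \tag{2}$$

From here on, $c,\sigma,\gamma,\alpha_n$ and the weights of A.2 refer to this normalization. Let $\theta$ be the constant of Lemma 2 for $c_0=c/2$ and $\sigma_0=2\sigma$, and set

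$$L=\|A\|+1,\qquad\kappa=\min\Big\{1,\frac{\theta}{16L\sigma}\Big\},\qquad\gamma_0=\frac\kappa8.$$

Let $U\subset O$ be an open ball about $x^*$ on which $\|DF-A\|\le\kappa/8$. For $g\in\mathcal B^1_{\gamma_0}$ the mean value inequality gives

$$|f(x)-f(x')-A(x-x')|\le\tfrac\kappa4|x-x'|\qquad\text{for }x,x'\in U. \tag{3}$$

We may take $\mathcal F_n$ to be generated by $(x_k,M_k)_{k\le n}$. The hypotheses persist by the tower property, and $\delta_n$ is a function of $(x_n,x_{n+1},M_{n+1})$ by (1). Define

$$G_N=\Big\{x_n\in U\text{ for all }n\ge N,\ \text{ and }\sum_{n\ge N}a_n|\delta_n|\le\frac{\theta\rho_N}{16}\Big\},\qquad p_N=P[G_N\mid\mathcal F_N].$$

Steps 1 to 3 show that for all large $N\in\mathcal N$, almost surely,

$$p_N^2\le\max\Big\{\frac14,\ 1-\frac{\theta^2}{16\sigma^2}\Big\}<1. \tag{4}$$

**1) Two continuations.** Fix regular conditional laws of $(x_{n+1},M_{n+1})$ given the history up to $n$. For almost every history they satisfy the conditions on the shocks. Assumption 1(i) holds for all unit vectors at once, by continuity from a countable dense set.

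Fix a history up to $N$, outside a null set. We may assume $p_N\ge1/2$, since otherwise (4) holds. Use the conditional laws to generate two independent continuations $x_n$ and $x'_n$ of this history. Until the end of Step 3, $P$ and $\mathbb E$ refer to this pair, and primes mark the second continuation. The event $\Gamma=G_N\cap G'_N$ has probability $p_N^2$. For $n\ge N$ put

$$\Delta_n=x_n-x'_n,\qquad\xi_{n+1}=M_{n+1}-M'_{n+1},\qquad Y_n=\sum_{k=N}^{n-1}\alpha_k\xi^-_{k+1},\qquad z_n=\Delta_n^--Y_n.$$

Let $e_n=\Delta_n^+/|\Delta_n^+|$, or a fixed unit vector of $H^+$ if $\Delta_n^+=0$. Put $\zeta_{n+1}=\langle e_n,\xi_{n+1}\rangle$.

Given the joint past, $M_{n+1}$ and $M'_{n+1}$ are independent and centered. So $\xi_{n+1}$ and $\zeta_{n+1}$ are martingale differences with second moments at most $4\sigma^2$. Integrating out $M'_{n+1}$ by Jensen's inequality,

$$\mathbb E|\zeta_{n+1}|\ge\mathbb E|\langle e_n,M_{n+1}\rangle|\ge c\,P[x_n\in U]\ge c\,p_N\ge c/2.$$

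By Lemma 2 and orthogonality of martingale differences, $Z=\sum_{n\ge N}a_n\zeta_{n+1}$ satisfies

$$\mathbb E\max\{Z,0\}\ge\theta\rho_N,\qquad\mathbb EZ^2\le4\sigma^2\rho_N^2. \tag{5}$$

**2) A pathwise inequality.** On $\Gamma$, (1) and (3) give $\Delta_{n+1}=\Delta_n+\alpha_n(A\Delta_n+\xi_{n+1}+r_n)$, where

$$|r_n|\le\tfrac\kappa4\big(|\Delta_n^+|+|z_n|+|Y_n|\big)+|\delta_n|+|\delta'_n|.$$

We have $|\Delta^+_{n+1}|\ge\langle e_n,\Delta_{n+1}\rangle$ and $z_{n+1}=z_n+\alpha_n(Az_n+AY_n+r_n^-)$. So by (2),

$$\begin{aligned}|\Delta_{n+1}^+|&\ge(1+2\alpha_n)|\Delta_n^+|+\alpha_n\zeta_{n+1}-\alpha_n|r_n|,\\|z_{n+1}|&\le(1+\alpha_n/2)|z_n|+\alpha_n\|A\||Y_n|+\alpha_n|r_n|.\end{aligned}$$

Let $h_n=|\Delta_n^+|-\kappa|z_n|$. Since $\kappa\le1$,

$$\begin{aligned}\frac{h_{n+1}-(1+\alpha_n)h_n}{\alpha_n}&\ge\zeta_{n+1}+|\Delta_n^+|+\tfrac\kappa2|z_n|-\kappa\|A\||Y_n|-2|r_n|\\&\ge\zeta_{n+1}-\kappa L|Y_n|-2\big(|\delta_n|+|\delta'_n|\big).\end{aligned}$$

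Multiply by $a_n$. The left side becomes $b_{n+1}h_{n+1}-b_nh_n$, which telescopes. Now $h_N=0$, because the continuations start together, while $b_nh_n\le b_n\operatorname{diam}U\to0$. Summing and using the definition of $G_N$,

$$Z\le\kappa L\sum_{n\ge N}a_n|Y_n|+\frac{\theta\rho_N}4\qquad\text{on }\Gamma. \tag{6}$$

**3) Taking expectations.** Recall that $\sum_na_n=1$ and $\sum_{n>k}a_n=b_{k+1}$. By Cauchy-Schwarz, and because $N\in\mathcal N$,

$$\Big(\mathbb E\sum_{n\ge N}a_n|Y_n|\Big)^2\le\sum_{n\ge N}a_n\mathbb E|Y_n|^2\le4\sigma^2\sum_{k\ge N}\alpha_k^2b_{k+1}=4\sigma^2R_N^2\le16\sigma^2\rho_N^2.$$

By the choice of $\kappa$, the right side of (6), which is nonnegative, has mean at most $\theta\rho_N/2$. Use (6) on $\Gamma$ and Cauchy-Schwarz on its complement. With (5), this gives

$$\theta\rho_N\le\mathbb E\max\{Z,0\}\le\frac{\theta\rho_N}2+2\sigma\rho_N\sqrt{1-p_N^2}.$$

Rearranging proves (4).

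**4) The zero-one law.** Return to the original process. By Cauchy-Schwarz, $\sum a_n\sqrt{\alpha_n}\le R_N$, and we have the two bounds

$$\sum_{n\ge N}a_n|\delta_n|\le\rho_N\Big(\sum_{n\ge N}|\delta_n|^2\Big)^{1/2},\qquad\sum_{n\ge N}a_n|\delta_n|\le R_N\sup_{n\ge N}\frac{|\delta_n|}{\sqrt{\alpha_n}}.$$

The second also holds with $\mathbb E|\delta_n|$ in place of $|\delta_n|$. So in each case of Assumption 1(ii), $\rho_N^{-1}\sum a_n|\delta_n|\to0$ in probability along $\mathcal N$, which is infinite by Lemma 1.

Let $G=\{x_n\in U\text{ for all large }n\}$. It follows that $\mathbf 1_{G_N}\to\mathbf 1_G$ in $L^1$ along $\mathcal N$. By (F3), along $\mathcal N$,

$$\mathbb E|p_N-\mathbf 1_G|\le\mathbb E|\mathbf 1_{G_N}-\mathbf 1_G|+\mathbb E\big|P[G\mid\mathcal F_N]-\mathbf 1_G\big|\to0.$$

Together with (4), this forces $P[G]=0$. Since $E$ is compact and $U$ is open, $\{L_g\subset U\}\subset G$. ■

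### A.4. Proof of Corollary 1

Points (2) and (3) and the unstable case are Propositions 1 and 2 with $F=F_B$. For point (1), set

$$\bar\varepsilon(\gamma)=\gamma+\sup\{\operatorname{gain}(x):x\in E,\ |x-x^*|\le C\gamma\}.$$

This is finite because payoffs are bounded, and it is at least $\operatorname{gain}(x^g)$ by point (2). If transition probabilities are continuous, each $W^i(\cdot,s)$ is a uniformly convergent series of continuous functions on the compact set $E$. The gain is then continuous, and it vanishes at $x^*$. Hence $\bar\varepsilon(\gamma)\to0$. ■
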